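# Robust block preconditioners for poroelasticity: a proof by elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hong, Xu and Yang showed that four block preconditioners for the two-field and three-field Biot models are optimal uniformly in the material and discretization parameters. We give a simpler proof by solving the preconditioned systems in closed form, without using any saddle point stability theorem. As in their analysis, the coefficients are constant, the spaces are conforming, and an inf-sup condition is used on the whole pressure space. Two of the preconditioners also require a suitable weight whose product with the scaled storage coefficient is bounded. We show that one of their corollaries needs a further bound on this weight.

## 1 Introduction

Biot's equations [5] describe an elastic solid together with the fluid that fills its pores. Each implicit time step leads to a symmetric indefinite system whose coefficients may differ by many orders of magnitude. A useful preconditioner must therefore be insensitive to these coefficients as well as to the mesh.

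Such preconditioners are usually obtained from well-posedness in weighted norms [18]. This has been done for the two-field model in [1], for the classical three-field model in [15], and for total pressure formulations in [17, 7]. Schur complement preconditioners are studied in [3]. Chen, Hong, Xu and Yang [10] treat four preconditioners together. For two of them they construct a test function for the coupled inf-sup condition, and for the other two they invoke a theorem of Brezzi and Fortin [9]. General stability criteria for problems of this type are due to Braess [8], Zulehner [19], and Hong, Kraus, Lymbery and Philo [16]. The last two give the shortest earlier routes to the result of [10] that we know.

The purpose of this paper is to prove that result without such criteria. In the inner product of the preconditioner, the leading block of two of the systems is the identity. For a third, one row operation makes it the identity. Substitution then leaves a positive definite equation for the pressure. The fourth case follows from the third by the triangle inequality. The row operation is the classical augmented Lagrangian step [13], and Section 6.4 describes its earlier uses.

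In the notation of Section 2, we prove uniform well-posedness, and hence uniformly bounded condition numbers, under the following assumptions. Here (U) and (V) are the displacement–pressure and flux–pressure inf-sup conditions on the whole pressure space, and $m=\max\{\mu,\lambda\}$.

| Preconditioner | Assumptions | Here | In [10] |
|---|---|---|---|
| $P^{II}$ | (U) | Theorem 3 | Theorem 4 |
| $P_1^{III}$ | $\xi\beta\lesssim1$, and either (U) with $\beta\gtrsim m$ or (V) with $\beta\gtrsim\kappa$ | Theorem 4 | Theorem 5, Corollaries 1, 2 |
| $P_2^{III}$ | as for $P_1^{III}$, and $\beta\lesssim m$ | Theorem 5 | Theorem 6, Corollary 3 |
| $P_3^{III}$ | (U) | Theorem 6 | Theorem 7 |

Corollary 4 of [10] is covered when $\kappa\lesssim m$. Without that restriction it is false, as Section 6.5 shows.

Section 2 describes the model. Section 3 contains the two eliminations, and Section 4 connects them with preconditioning. Sections 5 and 6 treat the two-field and three-field formulations.

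## 2 The time-discrete Biot model

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz domain. After a backward Euler step and the scaling used in [10], the displacement $\mathbf u$, flux $\mathbf v$ and pressure $p$ satisfy

$$
\begin{aligned}
-\nabla\cdot\big(2\mu\epsilon(\mathbf u)+\lambda(\nabla\cdot\mathbf u)\mathbf I\big)-\nabla p&=f,\\
\kappa\mathbf v-\nabla p&=r,\\
\nabla\cdot(\mathbf u+\mathbf v)-\xi p&=g.
\end{aligned}\tag{1}
$$

Here $\epsilon$ is the symmetric gradient, and $\mu>0$, $\lambda\ge0$ are the Lamé constants. The constants $\kappa=\alpha^2/(k\Delta t)>0$ and $\xi=S/\alpha^2\ge0$ are formed from the Biot–Willis constant $\alpha$, the mobility $k$, the time step $\Delta t$ and the storage coefficient $S$. Eliminating $\mathbf v$ gives the two-field model.

The unknowns are sought in closed subspaces

$$
\mathbb U\subset H^1(\Omega)^n,\qquad \mathbb V\subset H(\operatorname{div},\Omega),\qquad \mathbb Q\subset L^2(\Omega),
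$$

which carry the essential boundary conditions and may be finite or infinite dimensional. In the two-field model, $\mathbb Q$ is instead a closed subspace of $H^1(\Omega)$. Displacements vanish on a part of the boundary of positive measure. By Korn's inequality, $\mathbb U$ is then a Hilbert space with

$$
\|\mathbf u\|_{\mathbb U}^2=2\mu\|\epsilon(\mathbf u)\|_0^2+\lambda\|\nabla\cdot\mathbf u\|_0^2 .
$$

The symbols $\lesssim$, $\gtrsim$, $\simeq$ hide constants independent of the parameters and the mesh. Suprema run over nonzero vectors. The two inf-sup conditions are

$$
\sup_{\mathbf u\in\mathbb U}\frac{(\nabla\cdot\mathbf u,q)}{\|\mathbf u\|_1}\gtrsim\|q\|_0\qquad\forall q\in\mathbb Q,\tag{U}
$$

$$
\sup_{\mathbf v\in\mathbb V}\frac{(\nabla\cdot\mathbf v,q)}{\|\mathbf v\|_{H(\operatorname{div})}}\gtrsim\|q\|_0\qquad\forall q\in\mathbb Q.\tag{V}
$$

In [10] these hypotheses are displayed on the complements of the pressure kernels, but the proofs apply them to every pressure. We state them as they are used; see also Section 6.5.

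Put $m=\max\{\mu,\lambda\}$. The pointwise bounds $|\nabla\cdot\mathbf u|^2\le3|\epsilon(\mathbf u)|^2\le3|\nabla\mathbf u|^2$ give

$$
\tfrac23\,m\|\nabla\cdot\mathbf u\|_0^2\le\|\mathbf u\|_{\mathbb U}^2\le5m\|\mathbf u\|_1^2.\tag{2}
$$

If (U) holds, then

$$
\sup_{\mathbf u\in\mathbb U}\frac{(\nabla\cdot\mathbf u,q)^2}{\|\mathbf u\|_{\mathbb U}^2}\simeq m^{-1}\|q\|_0^2\qquad\forall q\in\mathbb Q.\tag{3}
$$

The upper bound follows from Cauchy–Schwarz and the left half of (2). The lower bound follows from (U) and the right half.

## 3 Well-posedness by elimination

Let $\mathbb M,\mathbb N$ be real Hilbert spaces. Let $a,b,c$ be bounded bilinear forms, with $a$ and $c$ symmetric and positive semidefinite. Given $F\in\mathbb M'$ and $G\in\mathbb N'$, we seek $(w,p)\in\mathbb M\times\mathbb N$ with

$$
\begin{aligned}
a(w,z)+b(z,p)&=F(z)&&\forall z\in\mathbb M,\\
b(w,q)-c(p,q)&=G(q)&&\forall q\in\mathbb N.
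\end{aligned}\tag{4}
$$

Represent the forms in the inner products of these spaces:

$$
(Aw,z)_{\mathbb M}=a(w,z),\qquad (Bw,q)_{\mathbb N}=b(w,q),\qquad (Cp,q)_{\mathbb N}=c(p,q).
$$

If $f,g$ now denote the Riesz representatives of $F,G$, then (4) becomes

$$
L\begin{pmatrix}w\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad L=\begin{pmatrix}A&B^*\\B&-C\end{pmatrix}.\tag{5}
$$

We call (4) *uniformly well-posed* if $L$ is invertible and $\|L\|,\|L^{-1}\|\lesssim1$. These two numbers are the continuity and stability constants of (4), so the property is unchanged when the norms are replaced by uniformly equivalent ones.

We use two elementary facts. A bounded self-adjoint operator $\Sigma\ge\delta I$, with $\delta>0$, has an inverse of norm at most $1/\delta$. Also,

$$
(BB^*q,q)_{\mathbb N}=\|B^*q\|_{\mathbb M}^2=\sup_{z\in\mathbb M}\frac{b(z,q)^2}{\|z\|_{\mathbb M}^2}.\tag{6}
$$

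The first theorem is the usual Schur complement argument (see, for example, [11]).

**Theorem 1.** *Suppose that, for all $w$ and $q$,*

$$
\|w\|_{\mathbb M}^2=a(w,w),\qquad \|q\|_{\mathbb N}^2\simeq c(q,q)+\|B^*q\|_{\mathbb M}^2 .
$$

*Then (4) is uniformly well-posed.*

*Proof.* The assumptions say that $A=I$ and $C+BB^*\simeq I$. In particular $B$, $C$ and $L$ are uniformly bounded. By substitution, (5) is equivalent to

$$
p=(C+BB^*)^{-1}(Bf-g),\qquad w=f-B^*p.\tag{7}
$$

Every operator in (7) is uniformly bounded. ∎

The second theorem takes the place of the Brezzi–Fortin theorem.

**Theorem 2.** *Let $\tau\ge0$ and $0<\delta\le1$. Suppose that $C=\tau I$ and that, for all $w$ and $q$,*

$$
\|w\|_{\mathbb M}^2=a(w,w)+\|Bw\|_{\mathbb N}^2,\qquad \|B^*q\|_{\mathbb M}^2\ge\delta\|q\|_{\mathbb N}^2 .
$$

*Then $\|L\|\le2+\tau$, and (5) has a unique solution, which satisfies*

$$
\|w\|_{\mathbb M}+\|p\|_{\mathbb N}\le\frac{3+\tau}{\delta}\big(\|f\|_{\mathbb M}+\|g\|_{\mathbb N}\big).
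$$

*Proof.* The norm identity says that $A+B^*B=I$. Hence $\|A\|,\|B\|\le1$, which bounds $L$ and shows that $R=I-BB^*$ satisfies $0\le R\le I$.

Add $B^*$ times the second row of (5) to the first. The first row becomes

$$
w=f+B^*g+(\tau-1)B^*p.\tag{8}
$$

Inserting this in the second row, $Bw-\tau p=g$, gives

$$
(BB^*+\tau R)\,p=Bf-Rg.\tag{9}
$$

Both steps are reversible. Since $BB^*+\tau R\ge BB^*\ge\delta I$, equation (9) has a unique solution, and $\|p\|\le\delta^{-1}(\|f\|+\|g\|)$. Then (8) determines $w$, and $\|w\|\le\|f\|+\|g\|+(1+\tau)\|p\|$. Adding the two bounds proves the claim. ∎

## 4 From well-posedness to preconditioning

Suppose the spaces are finite dimensional, and fix a basis. Let $K$ be the stiffness matrix of (4), and let $H$ be the Gram matrix of the inner product of $\mathbb M\times\mathbb N$. With $P=H^{-1}$, the product $PK$ is the matrix of the self-adjoint operator $L$. Therefore

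$$
\operatorname{cond}(PK):=\frac{\max_{\theta\in\sigma(PK)}|\theta|}{\min_{\theta\in\sigma(PK)}|\theta|}=\|L\|\,\|L^{-1}\|.
$$

Uniform well-posedness thus makes the inverse Gram matrix a *uniformly optimal* preconditioner, meaning that $\operatorname{cond}(PK)\lesssim1$. This is the principle of operator preconditioning [18].

## 5 The two-field formulation

The two-field problem is (4) on $\mathbb U\times\mathbb Q$ with

$$
a(\mathbf u,\boldsymbol\phi)=(\mathbf u,\boldsymbol\phi)_{\mathbb U},\qquad b(\mathbf u,q)=(\nabla\cdot\mathbf u,q),\qquad c(p,q)=\kappa^{-1}(\nabla p,\nabla q)+\xi(p,q).
$$

**Theorem 3.** *If (U) holds, the two-field problem is uniformly well-posed in the norms $\|\cdot\|_{\mathbb U}$ and*

$$
\|q\|_{\mathbb Q}^2=m^{-1}\|q\|_0^2+c(q,q).
$$

*Proof.* By (6) and (3), $\|B^*q\|_{\mathbb U}^2\simeq m^{-1}\|q\|_0^2$. Theorem 1 applies. ∎

Let $A_u$, $B_u$, $A_p$ be the finite element matrices of $a$, $b$, $c$, with the rows of $B_u$ indexed by the pressure basis. Let $M_p$ be the pressure mass matrix. By Section 4, under (U),

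$$
P^{II}=\begin{pmatrix}A_u&\\&m^{-1}M_p+A_p\end{pmatrix}^{-1}
\quad\text{is uniformly optimal for}\quad
\begin{pmatrix}A_u&B_u^T\\B_u&-A_p\end{pmatrix}.
$$

## 6 The three-field formulation

### 6.1 Weak form

Put $\mathbb W=\mathbb U\times\mathbb V$, and write $w=(\mathbf u,\mathbf v)$, $z=(\boldsymbol\phi,\boldsymbol\psi)$. The weak form of (1) is (4) on $\mathbb W\times\mathbb Q$ with

$$
a(w,z)=(\mathbf u,\boldsymbol\phi)_{\mathbb U}+\kappa(\mathbf v,\boldsymbol\psi),\qquad b(w,q)=(\nabla\cdot(\mathbf u+\mathbf v),q),\qquad c(p,q)=\xi(p,q).
$$

If $\mathbb W$ is not complete in one of the norms below, it is replaced by its completion, and the forms are extended by continuity. This does not affect finite element spaces.

Let $A_v$ and $B_v$ be the matrices of $\kappa(\mathbf v,\boldsymbol\psi)$ and $(\nabla\cdot\mathbf v,q)$. The stiffness matrix is

$$
\begin{pmatrix}A_u&&B_u^T\\&A_v&B_v^T\\B_u&B_v&-\xi M_p\end{pmatrix}.
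$$

### 6.2 The augmented Lagrangian preconditioner

Let $P_Q$ be the $L^2$ projection onto $\mathbb Q$. For a weight $\beta>0$, set

$$
\|w\|_{\mathbb W}^2=a(w,w)+\beta\|P_Q\nabla\cdot(\mathbf u+\mathbf v)\|_0^2,\qquad \|q\|_{\mathbb Q}^2=\beta^{-1}\|q\|_0^2.\tag{10}
$$

**Theorem 4.** *Suppose that $\xi\beta\lesssim1$ and that one of the following holds:*

*(a) condition (U), and $\beta\gtrsim m$;*

*(b) condition (V), and $\beta\gtrsim\kappa$.*

*Then the three-field problem is uniformly well-posed in the norms (10).*

*Proof.* In these norms, $Bw=\beta P_Q\nabla\cdot(\mathbf u+\mathbf v)$ and $C=\xi\beta I$. Thus $\|w\|_{\mathbb W}^2=a(w,w)+\|Bw\|_{\mathbb Q}^2$.

In case (a), $\|(\mathbf u,0)\|_{\mathbb W}^2\lesssim\beta\|\mathbf u\|_1^2$ by (2). In case (b), $\|(0,\mathbf v)\|_{\mathbb W}^2\lesssim\beta\|\mathbf v\|_{H(\operatorname{div})}^2$. Restrict the supremum in (6) to these vectors and use (U) or (V), respectively. This gives

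$$
\|B^*q\|_{\mathbb W}^2\gtrsim\beta^{-1}\|q\|_0^2=\|q\|_{\mathbb Q}^2 .
$$

Theorem 2 applies with $\tau=\xi\beta\lesssim1$ and $\delta\gtrsim1$. ∎

The theorem includes all three choices made in [10]: $\beta=m$ under (U), $\beta=\kappa$ under (V), and $\beta=\min\{m,\kappa\}$ under both.

#### 6.2.1 Matrix form

Since $\xi\beta\lesssim1$, adding $c(q,q)$ to $\|q\|_{\mathbb Q}^2$ gives a uniformly equivalent norm. Under the assumptions of Theorem 4, we therefore obtain the uniformly optimal preconditioner

$$
P_1^{III}=\begin{pmatrix}
A_u+\beta B_u^TM_p^{-1}B_u&\beta B_u^TM_p^{-1}B_v&\\
\beta B_v^TM_p^{-1}B_u&A_v+\beta B_v^TM_p^{-1}B_v&\\
&&(\beta^{-1}+\xi)M_p
\end{pmatrix}^{-1}.
$$

### 6.3 Two block diagonal preconditioners

Removing the displacement from the augmentation gives the norms

$$
\|w\|_{\mathbb W}^2=a(w,w)+\beta\|P_Q\nabla\cdot\mathbf v\|_0^2,\qquad \|q\|_{\mathbb Q}^2=\beta^{-1}\|q\|_0^2.\tag{11}
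$$

**Theorem 5.** *Under the assumptions of Theorem 4, and if $\beta\lesssim m$, the three-field problem is uniformly well-posed in the norms (11).*

*Proof.* By the triangle inequality, the norms of $w$ in (10) and (11) differ by at most $\beta^{1/2}\|\nabla\cdot\mathbf u\|_0$. By (2), this is $\lesssim\|\mathbf u\|_{\mathbb U}$. Both norms dominate $\|\mathbf u\|_{\mathbb U}$, so they are uniformly equivalent, and Theorem 4 gives the result. ∎

The condition $\beta\lesssim m$ is automatic for $\beta=\min\{m,\kappa\}$ and for $\beta=m$. These are the choices in [10, Theorem 6 and Corollary 3].

The last pair of norms has no augmentation:

$$
\|w\|_{\mathbb W}^2=a(w,w),\qquad \|q\|_{\mathbb Q}^2=(m^{-1}+\xi)\|q\|_0^2+\sup_{\mathbf v\in\mathbb V}\frac{(\nabla\cdot\mathbf v,q)^2}{\kappa\|\mathbf v\|_0^2}.\tag{12}
$$

In infinite dimensions, the pressure space here consists of those $q\in\mathbb Q$ for which this norm is finite. It is the domain of the adjoint of $P_Q\nabla\cdot$ with a graph norm, and so it is complete.

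**Theorem 6.** *If (U) holds, the three-field problem is uniformly well-posed in the norms (12).*

*Proof.* The two factors of $\mathbb W$ are orthogonal, so the squared dual norm (6) splits:

$$
\|B^*q\|_{\mathbb W}^2=\sup_{\mathbf u\in\mathbb U}\frac{(\nabla\cdot\mathbf u,q)^2}{\|\mathbf u\|_{\mathbb U}^2}+\sup_{\mathbf v\in\mathbb V}\frac{(\nabla\cdot\mathbf v,q)^2}{\kappa\|\mathbf v\|_0^2}.
$$

By (3), $c(q,q)+\|B^*q\|_{\mathbb W}^2\simeq\|q\|_{\mathbb Q}^2$. Theorem 1 applies. ∎

**Remark 1.** Theorem 7 of [10] also assumes (V), which is not needed. Its displayed pressure norm omits $\xi\|q\|_0^2$, although its preconditioner contains this term. The smaller norm is covered too. In that norm $BB^*\simeq I$ and $0\le C\le\xi mI$. Hence (7) gives existence, uniqueness and uniform stability for every $\xi\ge0$, and $L$ is uniformly bounded when $\xi m\lesssim1$.

#### 6.3.1 Matrix form

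Under the assumptions of Theorems 5 and 6, respectively, the following preconditioners are uniformly optimal:

$$
P_2^{III}=\operatorname{diag}\big(A_u,\ A_v+\beta B_v^TM_p^{-1}B_v,\ (\beta^{-1}+\xi)M_p\big)^{-1},
$$

$$
P_3^{III}=\operatorname{diag}\big(A_u,\ A_v,\ (m^{-1}+\xi)M_p+B_vA_v^{-1}B_v^T\big)^{-1}.
$$

In $P_2^{III}$, the term $\xi M_p$ is added as in Section 6.2.1. This completes the proof for all four preconditioners.

### 6.4 Comparison with earlier proofs

The difficulty in [10] lies in the norms (10) and (11), in which $a$ need not be uniformly coercive outside the kernel of $B$. There it is passed to the Brezzi–Fortin theorem.

The proof of [16, Theorem 2.14] treats augmented norms directly. It builds a test function from a multiple of $(w,-p)$, a vector supplied by the inf-sup condition, and $Bw$. It then absorbs two cross terms by Young's inequality, tunes two constants, and bounds the test function to obtain Babuška's condition. Zulehner [19] characterizes the admissible norms by two coupled Schur complement equivalences, from which he derives a lower bound for the full operator. Farrell, Neilan, Parker and Scott [12, Theorem 3.1] obtain explicit constants for a scalar penalty by splitting the solution along the kernel. These results are more general than Theorem 2. For the Biot preconditioners, the identities (8) and (9) replace them and give existence, uniqueness and stability together.

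The algebra behind (8) has a long history. Adding $B^*$ times the constraint is the augmented Lagrangian method [13, 6], and a factor like $1-\tau$ appears when Arnold and Brezzi [2] move part of a penalty into the leading form. For a vanishing pressure block, the spectra of augmented preconditioners are analysed in [14, 4]. For Biot's model, the displacement–flux Schur complement of [3] has the augmented form, but it requires an invertible storage block.

Our contribution is the observation that this row operation already proves the theorem. In the augmented inner product, the pivot is exactly $I$, and the remaining operator $BB^*+\tau(I-BB^*)$ dominates $BB^*$ for every $\tau\ge0$.

### 6.5 The role of the assumptions

Nothing in this subsection is used in the proofs above.

**The bound $\beta\lesssim m$.** Corollary 4 of [10] asserts uniform well-posedness in the norms (11) for $\beta=\kappa$, assuming only (V) and $\xi\beta\lesssim1$. For a counterexample, take the full displacement space, $\mathbb V=H(\operatorname{div},\Omega)$ and $\mathbb Q=L^2(\Omega)$. Let $\mu=\lambda=1$ and $\xi=1/\kappa$.

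For $\boldsymbol\phi\in C_c^\infty(\Omega)^n$ with $\nabla\cdot\boldsymbol\phi\ne0$, put $w=(\boldsymbol\phi,-\boldsymbol\phi)$ and $x=(w,0)$. Since $Bw=0$ and $0\le A\le I$,

$$
\frac{\|Lx\|^2}{\|x\|^2}\le\frac{a(w,w)}{\kappa\|\nabla\cdot\boldsymbol\phi\|_0^2}
=\frac{\|\boldsymbol\phi\|_{\mathbb U}^2}{\kappa\|\nabla\cdot\boldsymbol\phi\|_0^2}+\frac{\|\boldsymbol\phi\|_0^2}{\|\nabla\cdot\boldsymbol\phi\|_0^2}.
$$

Rescaling $\boldsymbol\phi$ to a small ball makes the last term arbitrarily small. Taking $\kappa$ large then does the same for the other term. Thus $\|L^{-1}\|$ has no uniform bound.

**The pressure kernel.** In case (b) of Theorem 4, it is not enough to assume (V) on the complement of its kernel. Suppose that all fluxes have zero normal trace on $\partial\Omega$ and that $\mathbb Q$ contains the constants. Then $(\nabla\cdot\mathbf v,1)=0$ for every $\mathbf v$. For $\beta=\kappa$ and $x=(0,0,1)$, (2) and (6) give, in either (10) or (11),

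$$
\|Lx\|^2\le\Big(\frac{3\kappa}{2m}+\xi^2\kappa^2\Big)\|x\|^2 .
$$

The factor tends to zero as $\kappa\to0$ with $m$ and $\xi$ fixed. So (V) has to be read on the whole pressure space.

**The size of $\xi\beta$.** When $\tau=1$, the operator in (9) is the identity, and no inf-sup condition is needed. Replacing $\beta$ by $\min\{\beta,1/\xi\}$ in (10) and (11) therefore removes the assumption $\xi\beta\lesssim1$ from Theorems 4 and 5. A weight of this kind was introduced by Hong and Kraus [15].

## 7 Concluding remarks

Under the assumptions listed in the introduction, the uniform optimality of the four preconditioners of [10] follows from the solution formulas (7)–(9). Apart from Korn's inequality, which fixes the Hilbert space setting, the differential operators enter only through the assumed inf-sup conditions and the elementary bound (2). The same proof serves for the continuous problems and their conforming discretizations, including the case of zero storage.
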